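# Procrustes Means of Raw Covariance Matrices From Sparse Data, With a Cubic Sample Size Threshold for Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each subject of an imaging study is measured only once, a covariance matrix must be assembled from outer products of rank one. Under the Frobenius metric, the Fréchet mean of $n$ such matrices in dimension $p$ has full rank as soon as $n\ge p$. We ask how many are needed under the Procrustes, or Bures–Wasserstein, metric. For a Gaussian vector with arbitrary covariance, we find the rank of the population mean exactly: it retains the eigenvalues $\lambda_j$ that exceed the solution $\theta$ of $\sum_j(1-\theta/\lambda_j)_+=1$. In high dimensions without a dominant direction, the sample mean approximately applies the same rule to the sample covariance matrix, which it soft-thresholds. In this setting the sample mean is singular with high probability until $n$ reaches $4p^3$, and the constant $4$ is sharp. Below the threshold, for isotropic data and $n=o(p^3)$, its rank is asymptotic to $0.932\ldots\times(pn^3)^{1/10}$.

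## 1. Introduction

Studies of the developing brain often record a vector of regional measurements at a single age per child. Petersen, Deoni and Müller (2018) recover the age-dependent covariance from such data by taking local Fréchet means of raw covariances, which are outer products of centered observations. They point out that these matrices lie on the boundary of the cone of covariance matrices, while the target lies in its interior. They work with the Frobenius metric, and also consider the $d$-covariance of Tavakoli et al. (2016), which replaces it by another metric $d$.

This raises a question: does a Fréchet mean of raw covariances reach the interior at all, and how many subjects does that take? For the Frobenius and square root metrics, the mean has the same range as the data, so $p$ subjects suffice. We answer the question for the Procrustes metric (Dryden, Koloydenko and Zhou, 2009; Pigoli et al., 2014), which is also the Wasserstein distance between centered Gaussian laws.

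The answer has two parts. First, the population mean is itself singular unless
$$\sum_{j=1}^p(1-\lambda_p/\lambda_j)<1,$$
where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of the true covariance. Second, even for isotropic data, where this condition is best satisfied, the sample mean needs $4p^3$ subjects to become invertible.

Previous work on Procrustes means includes the existence theory of Agueh and Carlier (2011), where one nonsingular input forces a nonsingular mean, and limit theory as the sample size grows (Kroshnin, Spokoiny and Suvorikova, 2021; Santoro and Panaretos, 2023). Maunu, Le Gouic and Rigollet (2023) study means of rank one matrices that are whitened and weighted so as to recover a planted matrix. The closest results on ranks concern random semidefinite programs, in particular those of Esfandiari and Hajiaghayi (2027), which we compare with ours in Section 2.3. To our knowledge, the exact population formula and the cubic threshold are new.

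Section 2 defines the means and the thresholding rule. Section 3 describes the consequences for sparse designs. Section 4 contains the formal statements and their proofs.

## 2. Fréchet Means of Raw Covariances

### 2.1. Preliminaries

Let $\mathcal S_p$ be the cone of nonnegative definite $p\times p$ matrices, $p\ge2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Procrustes metric is given by
$$d_P^2(S_1,S_2)=\operatorname{tr}S_1+\operatorname{tr}S_2-2\operatorname{tr}\{(S_1^{1/2}S_2S_1^{1/2})^{1/2}\}.$$
For a raw covariance this becomes $d_P^2(yy^\top,S)=|y|^2+\operatorname{tr}S-2(y^\top Sy)^{1/2}$.

Let $Y,Y_1,\dots,Y_n$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$. The population and sample Fréchet means of the raw covariances are
$$S_\oplus=\operatorname*{argmax}_{S\in\mathcal S_p}\Big\{2E(Y^\top SY)^{1/2}-\operatorname{tr}S\Big\},\qquad
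\hat S_\oplus\in\operatorname*{argmax}_{S\in\mathcal S_p}\Big\{\frac2n\sum_{i=1}^n(Y_i^\top SY_i)^{1/2}-\operatorname{tr}S\Big\}.\tag{2.1}$$
All statements hold for every choice of $\hat S_\oplus$. Let $\mathbf Y$ be the $n\times p$ data matrix. The Frobenius mean is $\hat\Sigma=n^{-1}\mathbf Y^\top\mathbf Y$.

### 2.2. Thresholding the Spectrum

There is a unique $\theta=\theta(\Sigma)\in(0,\lambda_2)$ with
$$\sum_{j=1}^p(1-\theta/\lambda_j)_+=1.\tag{2.2}$$
Set
$$h_j=1-\theta/\lambda_j,\qquad r=\#\{j:h_j>0\},\qquad \Delta=h_1,$$
and note that $1/\Delta\le r$. The same quantities computed from the eigenvalues $\hat\lambda_j$ of $\hat\Sigma$ are denoted by $\hat\theta,\hat h_j,\hat r,\hat\Delta$. Theorem 1 shows that $S_\oplus$ has rank exactly $r$. Theorem 2 shows that $\hat S_\oplus$ is close to $(\hat\Sigma-\hat\theta I)_+$, where the positive part acts on eigenvalues.

**Remark 1.** One always has $r\ge2$. For $p\ge3$, equality holds precisely when $1/\lambda_3\ge1/\lambda_1+1/\lambda_2$. Thus in dimension three, $S_\oplus$ is invertible if and only if the eigenvalues of the precision matrix satisfy the strict triangle inequality.

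**Remark 2.** The origin of the constant $4$ can be read from (2.2). If $\Sigma=I$ and $p/n\to0$, the smallest sample eigenvalue lies about $2(p/n)^{1/2}$ below the average. Hence $\sum_j(1-\hat\lambda_p/\hat\lambda_j)\approx2(p^3/n)^{1/2}$, which crosses $1$ at $n=4p^3$. The work lies in showing that the sample mean obeys the population rule at this resolution.

### 2.3. The Sample Mean as a Semidefinite Program

Write $S=MM^\top$ and $(Y_i^\top SY_i)^{1/2}=\max_{|v_i|=1}Y_i^\top Mv_i$ in (2.1), and maximize over $M$ first. This gives $\hat S_\oplus=n^{-2}\mathbf Y^\top X\mathbf Y$, where $X$ maximizes $\langle\mathbf Y\mathbf Y^\top,X\rangle$ over $n\times n$ correlation matrices. McCoy and Tropp (2011) used this program for robust principal component analysis.

For a Gaussian symmetric cost matrix in place of $\mathbf Y\mathbf Y^\top$, Hastings (2000) predicted that the solution condenses on the top of the spectrum and has rank of order $n^{2/5}$; see also Aspelmeier and Moore (2004). Esfandiari and Hajiaghayi (2027) determine the asymptotic rank for orthogonally invariant cost matrices with a regular spectral edge. It is of order $n^{1/(\alpha+2)}$ for edge exponent $\alpha$, and the solution is close to an explicit spectral allocation. In that setting, the thresholding picture is due to these authors.

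Our problem differs in three ways. The cost matrix has rank $p=o(n)$, so its spectral distribution collapses to a point mass at zero. No edge regularity is assumed, since a repulsion inequality valid for every $\Sigma$ takes its place (Lemma 2). Finally, invertibility concerns the smallest eigenvalue of $\hat S_\oplus$, which an asymptotic formula for the rank does not control.

## 3. Implications for Sparse Imaging Designs

Theorem 1 applies at each age $x$ to the conditional covariance $\Sigma(x)$. The Procrustes target can therefore lose rank along a smooth and well conditioned covariance path. For $\Sigma(x)=\operatorname{diag}(1,1,x)$, it has rank three when $1/2<x\le1$ and rank two when $0<x\le1/2$.

The sample results describe a Nadaraya–Watson type Fréchet smoother with a uniform kernel, when the mean is known and the covariance is constant over the window. Here $n$ is the number of subjects in the window. The myelination study of Petersen, Deoni and Müller has $p=21$ regions and fewer than 250 children in total. At this dimension $4p^3=37{,}044$, and at $n=250$ the formula of Corollary 1 gives a rank between six and seven. These figures evaluate asymptotic formulas for isotropic data and are not an analysis of the study. They indicate a reason to prefer the Frobenius metric whenever the estimate must be inverted, as it must be to regress cognitive scores on myelin levels.

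## 4. Theoretical Justifications

### 4.1. Main Results

The population result requires no further assumptions.

**Theorem 1.** *The mean $S_\oplus$ is unique and commutes with $\Sigma$. Its range is spanned by the eigenvectors of $\Sigma$ with $\lambda_j>\theta$. In particular, $S_\oplus\succ0$ if and only if $\sum_j(1-\lambda_p/\lambda_j)<1$.*

The same holds for elliptical $Y$, since $E(Y^\top SY)^{1/2}$ then changes only by a constant factor.

For the sample results, let $n\to\infty$, with $p$ and $\Sigma$ depending on $n$. We assume that, for some $c_0>0$:

- (A1) $n^{c_0}\le p\le n^{1-c_0}$.
- (A2) $\Delta\le n^{-c_0}$.

Assumption (A2) excludes a few dominant directions. If $\lambda_k\ge(1-\delta)\lambda_1$, then $\Delta\le\delta+1/k$. So (A2) holds when polynomially many eigenvalues are polynomially close to the largest, and it places no condition on the others. For $\Sigma=I$ it follows from (A1).

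Let $N(t)=\#\{j:\hat h_j>t\hat\Delta\}$, so that $N(0)=\hat r$.

**Theorem 2.** *Under (A1) and (A2),*
$$\|\hat S_\oplus-(\hat\Sigma-\hat\theta I)_+\|_F=o_p(\hat\theta\hat\Delta^{1/2}).$$
*For every fixed $t>0$, with probability tending to one,*
$$N(t)-t\hat r\ \le\ \operatorname{rank}\hat S_\oplus\ \le\ (1+t)N(-t).$$

**Theorem 3.** *Assume (A1) and (A2).*

*(i) If $\limsup n/p^3<4$, then $P(\hat S_\oplus\succ0)\to0$.*

*(ii) If $\Sigma=I$ and $\liminf n/p^3>4$, then $P(\hat S_\oplus\succ0)\to1$.*

**Corollary 1.** *Let $\Sigma=I$ and assume (A1). If $n/p^3\to0$, then in probability*
$$\frac{\operatorname{rank}\hat S_\oplus}{(pn^3)^{1/10}}\to\Big(\frac{125}{18\pi^2}\Big)^{1/5}=0.932\ldots.$$
*If $n/p^3\to\kappa\in(0,4]$, then $p^{-1}\operatorname{rank}\hat S_\oplus\to\mu([x_\kappa,2])$ in probability. Here $\mu$ is the semicircle law on $[-2,2]$, and $x_\kappa$ solves $\int(x-x_\kappa)_+\,d\mu(x)=\sqrt\kappa$.*

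As a power of $n$, the rank thus moves continuously from $n^{2/5}$ to $n^{1/3}$ as $n$ grows from $p$ to $p^3$. We do not treat the sample mean for non-Gaussian data or when (A2) fails.

### 4.2. The Population Mean

*Proof of Theorem 1.* Work in an eigenbasis of $\Sigma$, put $A=\Sigma^{1/2}S\Sigma^{1/2}$, and let $\xi\sim N(0,I)$. The objective $2E(\xi^\top A\xi)^{1/2}-\langle\Sigma^{-1},A\rangle$ is strictly concave on $\mathcal S_p$ and tends to $-\infty$ at infinity. It is invariant under sign changes of coordinates, so its unique maximizer is diagonal, $A_*=\operatorname{diag}(a_j)$.

Let $D^*=(\xi^\top A_*\xi)^{1/2}$. Differentiating in $a_j$ from the right gives
$$E(\xi_j^2/D^*)\le1/\lambda_j,\qquad\text{with equality if }a_j>0.$$
If fewer than two $a_j$ were positive, the left side would be infinite for some $j$. So at least two are positive, and $1/\tau:=E(1/D^*)$ is finite. Gaussian integration by parts in $\xi_j$ gives
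$$E(\xi_j^2/D^*)=1/\tau-a_jE(\xi_j^2/D^{*3}).$$
Thus $\lambda_j>\tau$ if $a_j>0$, and $\lambda_j\le\tau$ if $a_j=0$. In both cases,
$$(1-\tau/\lambda_j)_+=\tau a_jE(\xi_j^2/D^{*3}).\tag{4.1}$$
The right sides sum to $\tau E(1/D^*)=1$. Hence $\tau=\theta$. ∎

Rescale so that $\theta=1$. Put $H=\operatorname{diag}\{(h_j)_+\}$ and $\sigma=\|A_*\|_F$. The proof shows that
$$E(1/D^*)=1,\qquad E\{(1/D^*-1)\xi\xi^\top\}=-H.\tag{4.2}$$

**Lemma 1.** *Fix $q\ge1$. For sufficiently small $\Delta$,*
$$\sigma^2\le C\Delta,\qquad \|D^*-1\|_{L^q}+\|1/D^*-1\|_{L^q}\le C_q\sigma,\qquad a_j=(h_j)_+\{1+O(\sigma)\}.$$

*Proof.* Jensen's inequality and (4.2) give $\operatorname{tr}A_*\ge1$. Also
$$(1-\Delta)\operatorname{tr}A_*\le\sum_ja_jE(\xi_j^2/D^*)=ED^*\le(\operatorname{tr}A_*)^{1/2},$$
so $\operatorname{tr}A_*\le1+C\Delta$. Jensen's inequality with weight $\xi_j^2$ gives $E(\xi_j^2/D^{*3})\ge(1-\Delta)^3$. By (4.1), $a:=\max_ja_j\le C\Delta$, and so $\sigma^2\le C\Delta$.

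By concavity of the logarithm, $Ee^{-uD^{*2}}=\prod_j(1+2ua_j)^{-1/2}\le(1+2ua)^{-1/(2a)}$. Integrating against powers of $u$ shows that each fixed negative moment of $D^*$ is bounded when $\Delta$ is small. Then (4.1) gives $\Delta\le Ca_1\le C\sigma$, so $\|D^{*2}-1\|_{L^q}\le C_q\sigma$. Hölder's inequality and (4.1) give the remaining claims. ∎

### 4.3. Conditioning on the Sample Covariance

Write $X\lesssim X'$ if $P(X>n^\epsilon X')\to0$ for every $\epsilon>0$. Write $X\ll X'$ if $P(X>n^{-c}X')\to0$ for some $c>0$. Let $\mathbb P_n$ denote the average over $i=1,\dots,n$. Besides Gaussian concentration and hypercontractivity, we use four published results.

**(T1)** (Tropp, 2016.) Let $M$ be a sum of independent centered $d_1\times d_2$ matrices $M_i$, and let $v=\max(\|EMM^\top\|,\|EM^\top M\|)$. Then
$$E\|M\|\le C\{v\log(d_1+d_2)\}^{1/2}+C\log(d_1+d_2)\,(E\max_i\|M_i\|^2)^{1/2}.$$

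We mostly use the following consequence. Let $(\zeta_i,x_i)$, $i\le m\le n$, be i.i.d., with $x_i$ of dimension at most $n^2$. Suppose that, for each fixed $q$ and all large $n$, $\|\zeta_i\|_{L^q}\le C_q\rho$ and $\|u^\top x_i\|_{L^q}\le C_q(u^\top Ru)^{1/2}$ for all $u$. Then, for every $\epsilon>0$,
$$E\Big\|\sum_{i\le m}(\zeta_ix_ix_i^\top-E\zeta_ix_ix_i^\top)\Big\|\le C_\epsilon n^\epsilon\rho\,\big\{(m\|R\|\operatorname{tr}R)^{1/2}+\operatorname{tr}R\big\}.\tag{4.3}$$
Indeed, $\||x_i|^2\|_{L^q}\le C_q\operatorname{tr}R$. Hölder's inequality then bounds $v$, and a high moment bounds the maximum.

**(T2)** (Davidson and Szarek, 2001.) One has $E\|\mathbf Y\Sigma^{-1/2}\|\le\sqrt n+\sqrt p$. Under (A1), with probability tending to one,
$$(1-4\sqrt{p/n})\Sigma\preceq\hat\Sigma\preceq(1+4\sqrt{p/n})\Sigma.$$

**(T3)** (Laurent and Massart, 2000.) For $A\succeq0$ and $u>0$, $P(\xi^\top A\xi<\operatorname{tr}A-2\sqrt u\|A\|_F)\le e^{-u}$.

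**(T4)** (Bloemendal et al., 2014, Theorem 2.10.) Let $\Sigma=I$, assume (A1), and put $x_j=\sqrt{n/p}\,(\hat\lambda_j-1-p/n)$. Then $\max_j|x_j-\gamma_j|\lesssim p^{-2/3}$, where $\gamma_j$ is the upper $j/p$ quantile of the density
$$\frac{\sqrt{4-x^2}}{2\pi(1+p/n+x\sqrt{p/n})},\qquad |x|\le2.$$

The next lemma, a version of the Stein–Haff identity (Haff, 1979), is what removes any need for regularity of the spectrum.

**Lemma 2.** *For every $\Sigma\succ0$, $\ E\sum_{j\ge2}\hat\lambda_j/(\hat\lambda_1-\hat\lambda_j)\le\sqrt{np}+1$.*

*Proof.* Let $l_j=n\hat\lambda_j$, and let $v$ be the top eigenvector of $\hat\Sigma$. The function $l_1=\|\mathbf Y\|^2$ is convex in $\mathbf Y$, so its distributional Laplacian is a nonnegative measure. On the open set of full measure where $l_1$ is simple, its gradient is $2\mathbf Yvv^\top$. Second order perturbation theory shows that its Laplacian there is
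$$2n+2\sum_{j\ge2}\frac{l_1+l_j}{l_1-l_j}=2(n+p-1)+4\sum_{j\ge2}\frac{l_j}{l_1-l_j}.$$
Integrating by parts against the density of $\mathbf Y$ bounds the expectation of this expression by
$$E\langle\mathbf Y\Sigma^{-1},2\mathbf Yvv^\top\rangle=2E(l_1v^\top\Sigma^{-1}v)\le2E\|\mathbf Y\Sigma^{-1/2}\|^2\le2\{(\sqrt n+\sqrt p)^2+1\}.$$
The first inequality uses $l_1vv^\top\preceq\mathbf Y^\top\mathbf Y$. The second uses (T2) and the Gaussian Poincaré inequality. ∎

From now on assume (A1) and (A2). Since $\theta$ is homogeneous and monotone in the eigenvalues, (T2) gives $\hat\Delta\ll1$. We condition on $\hat\Sigma$ and rescale the data so that $\hat\theta=1$. To lighten notation, $h_j,\Delta,H,A_*,\sigma$ now refer to $\hat\Lambda=\operatorname{diag}(\hat\lambda_j)$ in place of $\Sigma$. Put
$$Z_*=\operatorname{diag}\{(-h_j)_+\},\qquad \Omega=\hat\Lambda^{-1}=I-H+Z_*.$$

Write $\mathbf Y=\sqrt n\,U\hat\Lambda^{1/2}V^\top$, with $V$ a function of $\hat\Sigma$. The law of $\mathbf Y$ is invariant under left rotations. So, given $\hat\Sigma$, the matrix $U$ is uniform among $n\times p$ matrices with orthonormal columns. Let $z_i^\top$ be the rows of $\sqrt nU$, so that $\mathbb P_nzz^\top=I$.

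In the variable $A=\hat\Lambda^{1/2}V^\top SV\hat\Lambda^{1/2}$, the sample objective is
$$F(A)=2\mathbb P_nD(A)-\langle\Omega,A\rangle,\qquad D_i(A)=(z_i^\top Az_i)^{1/2}.$$
Let $\hat A$ correspond to $\hat S_\oplus$, and put $D_i=D_i(\hat A)$. Each $D_i$ is positive, since otherwise $F$ would have infinite derivative in the direction $I$. The first order conditions are
$$\hat Z:=\Omega-\mathbb P_n(zz^\top/D)\succeq0,\qquad \hat Z\hat A=0,\tag{4.4}$$
and they imply $F(\hat A)=\mathbb P_nD$.

We couple $U$ to a Gaussian matrix by the Bartlett decomposition. Let $T$ be upper triangular and independent of the data. Its entries are independent, with $T_{jk}\sim N(0,1/n)$ for $j<k$, and $T_{jj}>0$ with $nT_{jj}^2$ chi-squared on $n-j+1$ degrees of freedom. Given $\hat\Sigma$, the matrix $G=\sqrt nUT$ is standard Gaussian, with rows $g_i^\top=z_i^\top T$. Define
$$A_0=TA_*T^\top,\qquad D_i^*=D_i(A_0)=(g_i^\top A_*g_i)^{1/2},\qquad Z_0=\Omega-\mathbb P_n(zz^\top/D^*).$$
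Triangularity gives $Z_*A_0=0$. Lemma 1 gives $\max_i|D_i^*-1|\lesssim\sigma\ll1$. Completing the square gives, for every $A\succeq0$,
$$F(A)=\mathbb P_nD^*-\langle Z_0,A\rangle-\mathbb P_n\frac{\{D(A)-D^*\}^2}{D^*}.\tag{4.5}$$

Errors will be measured using a scale $s$ and a diagonal matrix $L$, chosen in one of two ways:

- (a) $s=\sqrt{p/n}$ and $L=sI$;
- (b) $s=\Delta$ and $L=sI+Z_*$.

In both cases $1/n\le s\le1$, the entries $L_{jj}$ are nondecreasing, and $sI\preceq L\preceq sI+Z_*$. With $\chi=n^{-1}\operatorname{tr}L^{-1}$, both choices satisfy
$$\chi\ll1,\qquad \sigma^2\chi/s\ll1.\tag{4.6}$$
For (a), this holds because $\chi=s$. For (b), we have $L_{jj}\ge h_1-h_j=(1-\Delta)(\hat\lambda_1-\hat\lambda_j)/\hat\lambda_j$ and $1/L_{11}\le p$. Lemma 2 then gives $\chi\lesssim\sqrt{p/n}$, while $\sigma^2\le Cs$ by Lemma 1.

### 4.4. Approximation of the Optimality Conditions

The lemmas of this section hold for both choices of $(s,L)$.

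**Lemma 3.** *$\|(T-I)L^{-1/2}\|\lesssim\sqrt\chi$ and $\|L^{-1/2}(Z_0-Z_*)L^{-1/2}\|\ll1$.*

*Proof.* Monotonicity of the $L_{jj}$ gives $j/L_{jj}\le n\chi$. Since $|T_{jj}-1|\lesssim\sqrt{j/n}$ uniformly in $j$, the diagonal part of $(T-I)L^{-1/2}$ obeys the first bound. The off-diagonal part has independent entries, whose variances sum to at most $\chi$ in each row and each column. So (T1) applies to it.

Let $\zeta_i=1/D_i^*-1$. Then $Z_0-Z_*=-H-U^\top\operatorname{diag}(\zeta)U$. By (4.2), Lemma 1, and (4.3) with $x_i=L^{-1/2}g_i$,
$$\|L^{-1/2}\{H+\mathbb P_n\zeta gg^\top\}L^{-1/2}\|\lesssim\sigma(\sqrt{\chi/s}+\chi).$$
We have $n^{-1/2}G-U=U(T-I)$, $\|UL^{-1/2}\|\le s^{-1/2}$ and $\max_i|\zeta_i|\lesssim\sigma$. By the first bound, replacing $n^{-1/2}G$ by $U$ therefore costs at most the same order. Now apply (4.6). ∎

The Frobenius bound in the next lemma uses the $\ell_2/\ell_1$ argument for rank one measurements of Chen, Chi and Goldsmith (2015) and Cai and Zhang (2015).

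**Lemma 4.** *Let $0\le t_n\ll s$. Uniformly over $A\succeq0$ with $F(A)\ge F(\hat A)-t_n$,*
$$\mathbb P_n\{D(A)-D^*\}^2+\langle Z_*,A\rangle+\|A-A_*\|_F^2\ll s.$$
*Moreover, $|\mathbb P_n(D-D^*)|\ll s$.*

*Proof.* The inequalities $-1\le F(A)\le2(\operatorname{tr}A)^{1/2}-(1-\Delta)\operatorname{tr}A$ give $\operatorname{tr}A\le C$. By Lemma 3, for some $\epsilon_n\ll1$,
$$\langle Z_0,A\rangle\ge\tfrac12\langle Z_*,A\rangle-\epsilon_ns,\qquad|\langle Z_0,A_0\rangle|\le\epsilon_ns.$$
Insert these into (4.5) and use $F(A)\ge F(A_0)-t_n$. This bounds the first two terms. Taking $A=\hat A$ also gives $|F(\hat A)-\mathbb P_nD^*|\ll s$, which is the last assertion.

In particular, $\langle L,A\rangle\le Cs$. Lemma 3 then gives
$$\mathbb P_n\{(g^\top Ag)^{1/2}-D(A)\}^2\le\|(T-I)A^{1/2}\|_F^2\lesssim\chi s.$$
By the Cauchy–Schwarz inequality, $B=A-A_*$ satisfies $\mathbb P_n|g^\top Bg|\ll\sqrt s$. It also belongs to the class $\mathcal B$ of symmetric matrices with $\|L^{1/2}BL^{1/2}\|_1\le Cs$.

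Let $\varepsilon_i$ be independent random signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991) and (4.3) give
$$E\sup_{B\in\mathcal B}\big|\mathbb P_n|g^\top Bg|-E|g^\top Bg|\big|\le Cs\,E\|\mathbb P_n\varepsilon L^{-1/2}gg^\top L^{-1/2}\|\lesssim\sqrt{s\chi}+s\chi\ll\sqrt s.$$
For fixed $B$, hypercontractivity gives $E|g^\top Bg|\ge c\|B\|_F$. Hence $\|A-A_*\|_F\ll\sqrt s$. ∎

A leave-one-out argument shows that no observation receives a large weight in (4.4).

**Lemma 5.** *$\min_iD_i\ge1-o_p(1)$.*

*Proof.* Let $S^{(i)}$ maximize the sample objective in (2.1) with its $i$th summand deleted, chosen as a measurable function of the other observations. Let $A^{(i)}$ be the corresponding matrix. Comparing the optimality of $A^{(i)}$ and of $\hat A$ gives
$$D_i\ge D_i(A^{(i)}),\qquad F(A^{(i)})\ge F(\hat A)-2D_i/n.$$
Since $D_i^2\le n\operatorname{tr}\hat A\le Cn$, Lemma 4 with choice (a) applies to all the $A^{(i)}$ simultaneously. Thus, uniformly in $i$,
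$$\operatorname{tr}A^{(i)}=\mathbb P_nD(A^{(i)})^2=1+o_p(1),\qquad\|A^{(i)}\|_F\ll1.$$

Before conditioning and rescaling, $Y_i$ is independent of $S^{(i)}$. By (T3), with probability at least $1-1/n$, for all $i$,
$$Y_i^\top S^{(i)}Y_i\ge\operatorname{tr}(\Sigma S^{(i)})-2\sqrt{2\log n}\,\|\Sigma^{1/2}S^{(i)}\Sigma^{1/2}\|_F.$$
By (T2), replacing $\Sigma$ by $\hat\Sigma$ changes each term on the right by a factor $1+o_p(1)$. After rescaling, this says that $D_i(A^{(i)})^2\ge1-o_p(1)$ uniformly in $i$. ∎

**Lemma 6.** *There is a random scalar $\bar\eta$ such that, uniformly over $0\preceq\Gamma\preceq I$,*
$$|\langle\hat Z-Z_*+\bar\eta I,\Gamma\rangle|\ll1+\langle L,\Gamma\rangle.$$

*Proof.* Put $\eta_i=1/D_i-1/D_i^*$ and $\bar\eta=\mathbb P_n\eta$. Then
$$\langle\hat Z-Z_0+\bar\eta I,\Gamma\rangle=-\mathbb P_n\{\eta\,(z^\top\Gamma z-\operatorname{tr}\Gamma)\}.$$
By Lemma 3, and after dividing $\Gamma$ by $\max(1,\langle L,\Gamma\rangle)$, it suffices to show that the right side is $\ll1$ in absolute value on
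$$\mathcal G=\{\Gamma:0\preceq\Gamma\preceq I,\ \langle L,\Gamma\rangle\le1\}.$$
On this set $\operatorname{tr}\Gamma\le1/s$.

For a nonempty $J\subset\{1,\dots,n\}$, let $G_J$ consist of the rows of $G$ indexed by $J$, and put
$$f_J(G)=\sup_{\Gamma\in\mathcal G}\Big|\big(\|G_J\Gamma^{1/2}\|_F^2+|J|/s\big)^{1/2}-\big(|J|\operatorname{tr}\Gamma+|J|/s\big)^{1/2}\Big|.$$
This function is 1-Lipschitz in $G$ for the Frobenius norm. With $Q_J=\|L^{-1/2}(G_J^\top G_J-|J|I)L^{-1/2}\|$, it satisfies
$$f_J(G)\le\min\{Q_J^{1/2},\ Q_J(s/|J|)^{1/2}\}.$$
By (4.3), $EQ_J\lesssim(|J|n\chi/s)^{1/2}+n\chi$. Using the first bound when $|J|/s\le n\chi$ and the second otherwise, we obtain $Ef_J(G)\lesssim\sqrt{n\chi}$, uniformly in $J$.

By Gaussian concentration, $f_J(G)$ exceeds its mean by $(6|J|\log n)^{1/2}$ with probability at most $n^{-3|J|}$. These probabilities sum to $o(1)$ over all $J$. Replacing $G$ by $\sqrt nU$ changes $f_J$ by at most $\sqrt n\|(T-I)L^{-1/2}\|\lesssim\sqrt{n\chi}$. Therefore $f_J(\sqrt nU)\lesssim\sqrt{n\chi}+\sqrt{|J|}$ for all $J$ simultaneously. Writing $\alpha=|J|/n$ and undoing the square roots, we get
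$$\sup_{\Gamma\in\mathcal G}\Big|\frac1n\sum_{i\in J}(z_i^\top\Gamma z_i-\operatorname{tr}\Gamma)\Big|\lesssim\chi+\sqrt{\chi\alpha/s}+\alpha/\sqrt s.\tag{4.7}$$

By Lemmas 4 and 5, with probability tending to one, $\max_i|\eta_i|\le2$ and $\mathbb P_n\eta^2\le\rho^2:=n^{-c}s$ for some $c>0$. Write
$$\eta_i=\int_0^2\big(1\{\eta_i>u\}-1\{\eta_i<-u\}\big)\,du,$$
and apply (4.7) to the level sets, for which $\alpha\le\min(1,\rho^2/u^2)$. The integrals of $\alpha$ and $\sqrt\alpha$ over $u$ are both $\lesssim\rho$. The total is $\lesssim\chi+\rho/\sqrt s\ll1$. ∎

### 4.5. The Sample Mean

*Proof of Theorem 2.* Use choice (b). Lemmas 1 and 4 give $\|\hat A-H\|_F^2\ll\Delta$ and
$$\|(\Omega^{1/2}-I)\hat A^{1/2}\|_F^2\le\langle Z_*,\hat A\rangle+\Delta^2\operatorname{tr}\hat A\ll\Delta.$$
Now $V^\top\hat S_\oplus V=\Omega^{1/2}\hat A\Omega^{1/2}$ and $(\hat\Lambda-I)_+=H(I-H)^{-1}$. The first assertion follows on undoing the rescaling.

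Let $m=\operatorname{rank}\hat A=\operatorname{rank}\hat S_\oplus$. The Eckart–Young inequality gives
$$\{N(t)-m\}_+\,t^2\Delta^2\le\|\hat A-H\|_F^2\ll\Delta.$$
Since $1/\Delta\le\hat r$, the lower bound on the rank follows.

For the upper bound, first apply Lemma 6 to $\Gamma=H/\Delta$. Here $\langle L,\Gamma\rangle=1$ and $\langle Z_*,\Gamma\rangle=0$, so $\hat Z\succeq0$ yields $(\bar\eta)_+\ll\Delta$. Next let $\Gamma$ be the projection onto the range of $\hat A$. By (4.4), $\langle\hat Z,\Gamma\rangle=0$, and Lemma 6 yields $\langle Z_*,\Gamma\rangle\ll1+\Delta m$. On the other hand,
$$\langle Z_*,\Gamma\rangle\ge t\Delta\{m-N(-t)\},\qquad 1\le\Delta N(-t).$$
Together these give $m\le\{1+o_p(1)\}N(-t)$. ∎

*Proof of Theorem 3(i).* Suppose that $P(\hat S_\oplus\succ0)$ stays bounded away from zero along a subsequence. On this event $\hat Z=0$ by (4.4). Lemma 5 then gives
$$(1-\Delta)I\preceq\Omega\preceq\{1+o_p(1)\}I.$$
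By (T2), the condition number of the nonrandom matrix $\Sigma$ must tend to one along the subsequence. Also $\hat\theta\bar\omega\to1$ in probability, where $\bar\omega=p^{-1}\operatorname{tr}\Sigma^{-1}$ and $\hat\theta$ is on the original scale.

Fix $\delta\in(0,1)$ and put $k=\lceil\delta p\rceil$. Let $\mathcal D$ be the average of the $k$ largest eigenvalues of $\Omega$, minus the average of all its eigenvalues. We bound $\mathcal D$ from both sides, using choice (a), for which $s\ge1/(2p)$.

Let $\Gamma_k$ be the projection onto the last $k$ coordinates. Apply Lemma 6 to $\Gamma_k$ and to $I$, divide by $k$ and by $p$ respectively, and subtract. Since $\hat Z=0$, this gives $|\langle Z_*,\Gamma_k/k-I/p\rangle|\ll s$. Since $H\succeq0$ and $\operatorname{tr}H=1$,
$$\mathcal D=\langle Z_*-H,\Gamma_k/k-I/p\rangle\le1/p+o_p(s).\tag{4.8}$$

For the lower bound, return to the original scale and let $W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. The eigenvalues of $\Omega$ are those of $\hat\theta W^{-1/2}\Sigma^{-1}W^{-1/2}$. Let $\Pi$ project onto the top $k$ eigenvectors of $W^{-1}$, and put $M=W^{-1}(\Pi/k-I/p)$. Ky Fan's maximum principle gives
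$$\mathcal D\ge\hat\theta\langle\Sigma^{-1},M\rangle.$$

The law of $M$ is invariant under orthogonal conjugation, which acts irreducibly on traceless symmetric matrices. Therefore, given the eigenvalues of $W$,
$$E\langle\Sigma^{-1}-\bar\omega I,M\rangle^2\le\frac{2\|\Sigma^{-1}-\bar\omega I\|_F^2\|M\|_F^2}{(p-1)(p+2)}.$$
Here $\|\Sigma^{-1}-\bar\omega I\|_F=o(\bar\omega\sqrt p)$ and $\|M\|_F=O_p(k^{-1/2})$. It follows that $\langle\Sigma^{-1},M\rangle=\bar\omega\{\operatorname{tr}M+o_p(1/p)\}$.

By (T4) applied to $W$, $\operatorname{tr}M=\{m_\delta+o_p(1)\}s$, where $m_\delta$ is the mean of the upper $\delta$ fraction of the semicircle law. Comparison with (4.8) gives $m_\delta\sqrt{p/n}\le\{1+o(1)\}/p$ along the subsequence. Since $m_\delta\to2$ as $\delta\to0$, this contradicts $\limsup n/p^3<4$. ∎

*Proof of Theorem 3(ii).* By (T4), there is $c>0$ such that, with probability tending to one,
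$$\sum_j(1-\hat\lambda_p/\hat\lambda_j)=\{2+o_p(1)\}(p^3/n)^{1/2}\le1-c.$$
Subtracting this from (2.2), written for $\hat\Sigma$, shows that $Z_*=0$ and $c/p\le h_p\le1/p$. Also $\Delta\le h_p+O_p(\sqrt{p/n})=O_p(1/p)$. By Lemma 1, $\sigma\lesssim p^{-1/2}$ and $A_*\succeq\{c/(2p)\}I$.

Use choice (b), and put $B=T^{-1}\hat AT^{-\top}-A_*$. Then $b_i:=D_i^2-D_i^{*2}=g_i^\top Bg_i$. Lemmas 3 and 4 give
$$\|T-I\|\lesssim\sqrt{p/n},\qquad\|Z_0\|\ll1/p,\qquad\|B\|_F\ll p^{-1/2}.$$
Lemma 4 also gives $|\mathbb P_nb|\ll1/p$, because
$$\mathbb P_nb=\mathbb P_n(D-D^*)^2+2\mathbb P_n(D^*-1)(D-D^*)+2\mathbb P_n(D-D^*).$$

Apply (4.3) to the vectors $\psi_i=(1,\,g_ig_i^\top-I)$, whose second component is a symmetric matrix. They have dimension $O(p^2)$ and second moment matrix $\operatorname{diag}(1,2I)$. Their empirical second moment matrix is therefore within $\lesssim p/\sqrt n\le p^{-1/2}$ of this in operator norm. For a unit vector $x$, the quantities $b_i$ and $(g_i^\top x)^2$ are the inner products of $\psi_i$ with $(\operatorname{tr}B,B)$ and $(1,xx^\top)$. With $\beta=|\operatorname{tr}B|+\|B\|_F$, we obtain, uniformly in $x$,
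$$|\mathbb P_nb-\operatorname{tr}B|+\big|\mathbb P_nb(g^\top x)^2-\operatorname{tr}B-2x^\top Bx\big|\lesssim p^{-1/2}\beta,$$
$$\mathbb P_nb^2\lesssim\beta^2,\qquad\mathbb P_n(g^\top x)^4\lesssim1.$$
The bound on the first term implies $|\operatorname{tr}B|\ll1/p$, and hence $\beta\ll p^{-1/2}$.

Convexity of $u\mapsto u^{-1/2}$ gives $1/D_i\ge1/D_i^*-b_i/(2D_i^{*3})$. So by (4.4), uniformly in $x$,
$$0\le x^\top T^\top\hat ZTx\le x^\top T^\top Z_0Tx+\tfrac12\mathbb P_n\{D^{*-3}b\,(g^\top x)^2\}=x^\top Bx+o_p(1/p).$$
In the last step, replacing $D_i^{*-3}$ by $1$ costs $\lesssim\sigma\beta\ll1/p$, by the Cauchy–Schwarz inequality. Hence
$$T^{-1}\hat AT^{-\top}=A_*+B\succeq\{c/2-o_p(1)\}p^{-1}I,$$
and $\hat S_\oplus$ is positive definite with probability tending to one. ∎

*Proof of Corollary 1.* On the original scale, write $\hat\theta=1+p/n+\hat x\sqrt{p/n}$, and let $x_j$ be as in (T4). Then $\hat h_j=\sqrt{p/n}\,(x_j-\hat x)/\hat\lambda_j$, and $\hat\lambda_j\to1$ uniformly in probability. So (2.2) becomes
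$$p^{-1}\sum_j(x_j-\hat x)_+=\{1+o_p(1)\}(n/p^3)^{1/2}.$$
If $n/p^3\to\kappa\in(0,4]$, then (T4) gives $\hat x\to x_\kappa$ and $N(t)/p\to\mu([x_\kappa+t(2-x_\kappa),2])$. Apply Theorem 2 and let $t\to0$.

Now let $n/p^3\to0$. Near $2$, the density in (T4) is asymptotic to $\sqrt{2-x}/\pi$. Therefore, for $u\to0$ with $u\ge p^{-1/2}$,
$$\#\{j:x_j>2-u\}=\{1+o_p(1)\}\frac{2p}{3\pi}u^{3/2},\qquad p^{-1}\sum_j(x_j-2+u)_+=\{1+o_p(1)\}\frac4{15\pi}u^{5/2}.$$
By monotonicity,
$$2-\hat x=\{1+o_p(1)\}(15\pi/4)^{2/5}(n/p^3)^{1/5},$$
which lies in this range because $n\ge p$. For fixed $|t|<1$, it follows that
$$N(t)=\{1+o_p(1)\}(1-t)^{3/2}\,\frac2{3\pi}\Big(\frac{15\pi}4\Big)^{3/5}(pn^3)^{1/10}.$$
The numerical constant equals $\{125/(18\pi^2)\}^{1/5}$. Theorem 2 with $t\to0$ completes the proof. ∎
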